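# Boosting to the Bayes error under low-rank input-dependent mislabeling in multi-class problems with a margin

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study classification with $G$ labels when the probability of each wrong label depends on the input in an unknown way. The input distribution is arbitrary, and the true labels are separated with margin $\gamma$ by a combination of weak hypotheses. We assume that the true label remains the most probable one, and that the vector of mislabeling probabilities lies in an unknown subspace of fixed dimension $m$ whose members are still determined after any $N>m$ coordinates are deleted. Under a quantitative form of these assumptions, boosting with interactions of order $O(1+\log(1/\gamma)/\log N)$ comes arbitrarily close to the Bayes error. For linear classifiers with $N\ge\gamma^{-c}$, where $c>0$ is any constant, the running time is polynomial in the dimension, $G$, the inverse accuracy and a condition number of the noise. For uniform mislabeling at an arbitrary input-dependent rate and $G\ge3$, we have $N=G-1$, and the order is optimal up to a constant factor for black-box boosting. In that model, black-box boosting without interactions succeeds if $\gamma>1/(G-1)^2$ and can fail if $\gamma<1/(G-1)^2$.

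## 1 Introduction

Boosting builds an accurate classifier from weak hypotheses whenever some combination of them separates the classes with a margin [1]. Wrong labels can destroy this guarantee, even when they occur at a constant rate [2]. Labels given by people are harder still to handle, because some inputs are mislabeled much more often than others.

Takenouchi, Eguchi, Murata and Kanamori [3] considered a multi-class model in which every wrong label is observed with a probability $\delta(x)$ depending on the input $x$. They showed that no such $\delta$ changes the Bayes rule, and derived boosting algorithms for two particular forms of $\delta$. They also mentioned, without pursuing it, a model with a separate probability $\delta_y(x)$ for each label. This raises the question of whether the Bayes rule can be found efficiently when these functions are unknown.

Earlier results suggest that it cannot. Symmetric losses tolerate such uniform noise on separable data, but only through a non-convex minimization [4]. With two labels, efficient algorithms reach the largest noise rate, which may be far above the Bayes error [5, 6]. Reaching the Bayes error, or even improving on that rate, needs super-polynomial statistical query complexity [7, 8]. With three labels, linear classification is hard for statistical queries even under a known constant confusion matrix [9]. Recent polynomial-time algorithms for multi-class linear classifiers with adversarial labels assume Gaussian or log-concave inputs [10, 11].

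In this paper we show that a large label set removes the obstruction for a wide class of mislabeling models, assuming a margin and nothing else about the inputs. We allow $(\delta_1(x),\dots,\delta_G(x))$ to vary arbitrarily within an unknown low-dimensional subspace that is spread over many labels. One boosting algorithm then approaches the Bayes error (Theorem 1). For linear classifiers it runs in polynomial time once the spread is at least a fixed power of $1/\gamma$, however small that power is (Corollary 1). For the uniform model we also determine, for black-box boosting, the exact critical margin and the necessary order of interaction (Theorems 2 and 3).

The reason is geometric. Consider the uniform model in a region where no weak hypothesis is correlated with the observed label. The noise contributes the same term to every label, so suitably weighted means of all the classes lie on one line. A line has room for only about $\gamma^{-1/2}$ classes separated with margin $\gamma$. With more labels than that, the region must consist of a single class.

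Our boosting step is the one used for multicalibration [12, 13]. The analysis uses Newman's polynomials [14], as in [15, 16, 17], and Forster's normalization [18], which we apply to the labels instead of the inputs.

## 2 Probabilistic model for mislabeling

### 2.1 Formulation

Let $\mathcal Y=\{1,\dots,G\}$, let $e_1,\dots,e_G$ be the standard basis of $\mathbb R^G$, and let $\Delta$ be the probability simplex. The input $X\in\mathcal X$ has an arbitrary distribution. Its true label is $f(X)$, and the observed label $Y$ has conditional distribution $p(x)\in\Delta$. In all our models $f$ is a Bayes rule, so the excess error of a rule $F$ is

$$\mathrm{Ex}(F)=\Pr(F(X)\ne Y)-\Pr(f(X)\ne Y)=E\big[p_{f(X)}(X)-p_{F(X)}(X)\big].$$

Let $\mathcal B$ be a class of functions $\mathcal X\to[-1,1]$ that contains the constant $1$ and is closed under negation. We say that the problem has *margin* $\gamma\in(0,1)$ if there is a discriminant function $H^*$ such that

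$$t_{ij}:=H^*(\cdot,i)-H^*(\cdot,j)\in\operatorname{conv}\mathcal B,\qquad t_{ij}(x)\ge\gamma\ \text{ whenever } f(x)=i\ne j. \tag{1}$$

This is the usual margin condition of multi-class boosting [19]. It covers convex combinations of the set-valued weak hypotheses of [3]. It also covers linear classifiers $H^*(x,y)=\langle w_y,x\rangle$ with $\|x\|\le1$ and $\|w_i-w_j\|\le1$, for which $\mathcal B=\{\pm1\}\cup\{\langle w,\cdot\rangle:\|w\|\le1\}$.

### 2.2 Low-rank mislabeling model

For deterministic true labels, the *uniform model* of [3] is

$$p(x)=(1-G\delta(x))\,e_{f(x)}+\delta(x)\mathbf 1,\qquad 0\le\delta(x)\le1/G, \tag{2}$$

where $\mathbf 1=(1,\dots,1)$ and we also allow the endpoint $1/G$. We extend it as follows.

**Definition 1.** Let $1\le m<N<G$ be integers and let $B\ge1$. The mislabeling has *rank $m$, redundancy $N$ and condition number $B$* if there is a subspace $R\subset\mathbb R^G$ of dimension at most $m$ such that:

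- (A1) $p(x)=s(x)e_{f(x)}+\nu(x)$, with $0\le s(x)\le1$ and $\nu(x)\in R$;
- (A2) $\max_y|\rho_y|\le B\max_{y\in J}|\rho_y|$ for all $\rho\in R$ and all $J\subset\mathcal Y$ with $|J|\ge G-N$;
- (A3) $0\le p_{f(x)}(x)-p_y(x)\le Bs(x)$ for all $x$ and $y$.

The functions $s$ and $\nu$ need only be measurable, and they may depend on the true label. The upper bound in (A3) is automatic if $s\ge1/B$.

**Remark 1.** For $G\ge3$, the uniform model has $m=B=1$ and $N=G-1$. Next, suppose that the labels form $m$ unknown groups, each with more than $N$ members, and that $\delta_y(x)$ is common to the labels of a group. Then (A1) and (A2) hold, the latter with $B=1$. More generally, the true label may be replaced, with unknown probabilities $\eta_1(x),\dots,\eta_m(x)$, by a draw from one of $m$ unknown distributions. Then (A2) holds for some $B$ provided that no nonzero combination of these distributions is supported on $N$ labels. A related low-dimensional description of input-dependent noise appears in [20].

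## 3 Weak learners and tests

Let $\mathcal B^r$ be the set of products of $r$ members of $\mathcal B$. A *weak learner of order $r$ and accuracy $\tau$* receives a weight function $g:\mathcal X\times\mathcal Y\to[-1,1]$ and returns $h:\mathcal X\to[-1,1]$ such that

$$E[g(X,Y)h(X)]\ge\sup_{b\in\mathcal B^r}E[g(X,Y)b(X)]-\tau .$$

Order one corresponds to the ordinary selection of a best weak hypothesis. A booster is *black-box* if its weight functions and its final rule depend on $x$ only through the hypotheses returned so far. Our boosters also estimate expectations of $[-1,1]$-valued functions to accuracy $\tau$.

For a polynomial $\phi$ in the variables $t_{ij}$, let $\|\phi\|$ be the sum of the absolute values of its coefficients. Then $|\phi(x)|\le\|\phi\|$. If $\deg\phi\le r$, we also have $\phi\in\|\phi\|\operatorname{conv}\mathcal B^r$.

A *test* is a map $c:\Delta\to\mathbb R^G$ with $\|c(\pi)\|_1\le1$ for all $\pi$. The following standard fact is proved in Appendix A, where the algorithm is described.

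**Lemma 1.** Given a finite list of tests and a weak learner of order $r$ and accuracy $\tau$, a black-box booster returns $\hat p:\mathcal X\to\Delta$ such that

$$\big|E\big[\phi(X)\,\langle e_Y-\hat p(X),\,c(\hat p(X))\rangle\big]\big|\le4\tau\|\phi\| \tag{3}$$

for every test $c$ in the list and every $\phi$ of degree at most $r$. It uses at most $\tau^{-2}+1$ rounds, with one call per test in each round.

The resulting classification rule is always $F(x)=\arg\max_y\hat p_y(x)$.

## 4 Robustness against low-rank mislabeling

### 4.1 Two lemmas

The first lemma is Newman's construction [14]. Its use with widely spaced roots follows [21].

**Lemma 2.** Let $0<\xi<1$ and $L=\lceil\log\gamma/\log\xi\rceil$. Let $P_0$ and $P_1$ be the even and odd parts of

$$P(t)=\prod_{l=0}^{L-1}(t+\xi^l)^2 .$$

Then $\|P\|\le4^L$, and on the whole real line $P_0\ge\gamma^L$ and $|P_1|\le P_0$. For $\gamma\le t\le1$,

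$$P(-t)\le\frac{1-\xi}{1+\xi}P(t),\qquad\text{equivalently}\qquad P_1(t)\ge\xi P_0(t).$$

*Proof.* The coefficients of $P$ are nonnegative. Hence $\|P\|=P(1)\le4^L$ and $P_0\ge P(0)=\xi^{L(L-1)}\ge\gamma^L$. The bound $|P_1|\le P_0$ follows from $P\ge0$. If $\gamma\le t\le1$, then $\xi^{l+1}\le t\le\xi^l$ for some $l<L$. For this $l$, the ratio $|\xi^l-t|/(\xi^l+t)$ is at most $(1-\xi)/(1+\xi)$, and all the other such ratios are at most one. ∎

The second lemma finds, in any large family of vectors, two nearly equal bases of a subspace. No bound on the scales of the vectors is needed.

**Lemma 3.** Let $0<\xi<1$ and $C_D=4D^2(12D^{3/2})^D$. Given at least $C_D\xi^{-D}$ nonzero vectors $a_k\in\mathbb R^D$, there are pairs of indices $i_u\ne j_u$ for $u=1,\dots,n$, where $1\le n\le D$, and weights $\omega_k>0$ such that

$$\omega_{i_u}a_{i_u}-\omega_{j_u}a_{j_u}=\sum_{v=1}^nc_{uv}\,\omega_{i_v}a_{i_v},\qquad\sum_{v=1}^n|c_{uv}|\le\frac\xi2\qquad(u=1,\dots,n). \tag{4}$$

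*Proof.* Repeatedly remove a basis of the span of the remaining vectors. These spans are nested, so at most $D$ distinct ones occur. Thus a set $S$ containing at least a fraction $1/D$ of the indices is a disjoint union of bases of a single subspace. Identify this subspace with $\mathbb R^n$.

We normalize as in [18, 22]. By Hadamard's inequality, applied to each of these bases,

$$\Phi(A)=\frac1{|S|}\sum_{k\in S}\log\|Aa_k\|-\frac1n\log|\det A|$$

is bounded below on invertible matrices. Choose $A$ within $1/(20n)$ of the infimum, and put $\omega_k=1/\|Aa_k\|$ and $b_k=\omega_kAa_k$. Stretching by $\sqrt2$ along a unit vector $w$ increases $\Phi$ by at most

$$\frac1{2|S|}\sum_{k\in S}\langle w,b_k\rangle^2-\frac{\log2}{2n}.$$

This quantity is therefore at least $-1/(20n)$. Hence $\sum_{k\in S}\langle w,b_k\rangle^2\ge|S|/(2n)$ for every unit vector $w$.

Let $\theta=\xi/(4D^{3/2})$. Call $k\in S$ isolated if $\|b_k-b_j\|>\theta$ for all other $j\in S$. By comparing volumes, at most $(3/\theta)^D\le|S|/(4n)$ indices are isolated. So for every unit vector $w$, some non-isolated $k$ has $|\langle w,b_k\rangle|\ge1/(2\sqrt n)$. Equivalently, the absolutely convex hull of the non-isolated vectors contains the ball of radius $1/(2\sqrt n)$.

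Among these vectors choose a basis $b_{i_1},\dots,b_{i_n}$ of largest absolute determinant (cf. [23]). By Cramer's rule, every non-isolated vector has coordinates in $[-1,1]$ in this basis. Hence the coordinates of any vector of length at most $\theta$ have $\ell_1$-norm at most $2n^{3/2}\theta\le\xi/2$. Choose $j_u\ne i_u$ with $\|b_{i_u}-b_{j_u}\|\le\theta$, expand this difference in the basis, and apply $A^{-1}$. ∎

### 4.2 The main theorem

We write $O_m(\cdot)$ when the implied constant depends only on $m$.

**Theorem 1 (Low-rank mislabeling).** Assume the margin condition (1), and mislabeling of rank $m$, redundancy $N$ and condition number $B$. Put

$$\ell=1+\frac{\log(1/\gamma)}{\log N}.$$

For every $\varepsilon\in(0,1)$, a black-box booster with a weak learner of order $O_m(\ell)$ returns a rule with $\mathrm{Ex}(F)\le\varepsilon$. The number of calls and the required $1/\tau$ are at most $(GB\gamma^{-\ell}/\varepsilon)^{O_m(1)}$. The booster is given $G,m,N,B,\gamma,\varepsilon$, but not $R$, $s$ or $\nu$.

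*Proof.* Put $D=m+1$ and $n_0=2mD+3$. Let $1/\alpha$ be a positive integer, to be chosen at the end. Let $\bar p(x)$ be $\hat p(x)$ with each coordinate rounded down to a multiple of $\alpha$. A *cell* is specified by an index set $I\subset\mathcal Y$ with $|I|\le n_0$ and grid values $(z_k)_{k\in I}$:

$$C=\{x:\bar p_k(x)=z_k\text{ for all }k\in I\}.$$

For every cell and every $k\in I$, take the test that equals $e_k$ on the cell and $0$ elsewhere. Apply Lemma 1 to these tests with $4\tau=\alpha(1+1/\alpha)^{-n_0}$.

For a given cell $C$, write

$$\mu(\phi)=E[1_C\,\phi],\qquad\mu_k(\phi)=E[1_C\,1_{f=k}\,s\,\phi],\qquad\zeta(C)=4\tau+\alpha\Pr(C).$$

The sum of $\zeta(C)$ over all cells with a fixed index set is at most $2\alpha$. By (3), for $k\in I$,

$$\big|E[1_C\,\phi\,p_k]-z_k\mu(\phi)\big|\le\|\phi\|\,\zeta(C). \tag{5}$$

If $w\in\mathbb R^G$ is supported on $I$ and orthogonal to $R$, the term $\nu$ in (A1) cancels, and we obtain

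$$\Big|\sum_{k\in I}w_k\mu_k(\phi)-\mu(\phi)\sum_{k\in I}w_kz_k\Big|\le\|w\|_1\|\phi\|\,\zeta(C). \tag{6}$$

Below, $K_0,K_1,K_2\ge1$ are numbers of size $(GB\gamma^{-\ell})^{O_m(1)}$ that depend only on $G,m,N,B,\gamma$. Factors $2^{O_m(\ell)}$ are of this size, because $2^\ell\le2/\gamma$.

*Step 1: all but $N$ labels can be excluded.* Fix a full grid vector $z\in\mathbb R^G$. Call a label $k$ *excluded* if there is a set $I_k\ni k$ of at most $2D$ labels such that

$$\mu_k(1)\le K_0\zeta(C) \tag{7}$$

for every cell whose index set contains $I_k$ and whose values agree with $z$ on $I_k$. We show that any $N+1$ labels include an excluded one.

Let $\rho^1,\dots,\rho^m$ span $R$, and put $a_k=(\rho^1_k,\dots,\rho^m_k,z_k)\in\mathbb R^D$. For any linear relation $\sum_kw_ka_k=0$, inequality (6) applies and its second term vanishes. If some $a_k=0$, we take $w=e_k$ and $\phi=1$. Otherwise there are two cases.

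First, let $N\ge C_D^2$. Apply Lemmas 2 and 3 with $\xi=N^{-1/(2D)}$, so that $C_D\xi^{-D}\le N$ and $L\le2D\ell$. Scale the weights of the at most $2D$ labels in (4) so that the largest is one. Put $t_u=t_{i_uj_u}$ and

$$\Omega=\prod_{v=1}^nP_0(t_v),\qquad\phi_u=P_1(t_u)\prod_{v\ne u}P_0(t_v).$$

By Lemma 2, $\phi_u\ge\xi\Omega$ on class $i_u$, $\phi_u\le-\xi\Omega$ on class $j_u$, and $|\phi_u|\le\Omega$ everywhere. Let $y_k=\omega_k\mu_k(\Omega)\ge0$, and let $y^*$ be the largest of these numbers over the labels in (4). Applying (6) to the $u$-th relation and the polynomial $\phi_u$ gives

$$\xi\,(y_{i_u}+y_{j_u})\le\frac\xi2\,y^*+3\cdot4^{LD}\zeta(C).$$

Choosing a pair $u$ in which $y^*$ is attained, we get $y^*\le6\xi^{-1}4^{LD}\zeta(C)$. Since $\Omega\ge\gamma^{LD}$ and $\xi^{-1}\le G$, the label of weight one satisfies (7).

Second, let $N<C_D^2$. Take $\xi=1/2$ in Lemma 2, so that again $L=O_m(\ell)$. Since $N+1\ge D+1$, there is a relation $\sum_{k\in S}w_ka_k=0$ with $|S|=D+1$ and $\max_k|w_k|=1$. Following [15], put $W_{ij}=P(t_{ij})^D$ and

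$$\Omega=\prod_{\{i,j\}\subset S}(W_{ij}+W_{ji}),\qquad\phi=\sum_{k\in S}\operatorname{sgn}(w_k)\prod_{j\in S\setminus k}W_{kj}\prod_{\{i,j\}\subset S\setminus k}(W_{ij}+W_{ji}).$$

Consider a random tournament on $S$ in which $i$ beats $j$ with probability $W_{ij}/(W_{ij}+W_{ji})$, independently over pairs. Then

$$\phi/\Omega=\sum_k\operatorname{sgn}(w_k)\Pr(k\text{ beats all others}).$$

On class $k\in S$, the label $k$ beats all others with probability at least $1-D3^{-D}\ge2/3$, so $w_k\phi\ge|w_k|\Omega/3$. By (6),

$$\sum_{k\in S}|w_k|\mu_k(\Omega)\le3(D+1)\|\phi\|\zeta(C).$$

Here $\|\phi\|\le2^{O_m(L)}$ and $\Omega\ge\gamma^{O_m(L)}$, so a label with $|w_k|=1$ satisfies (7).

In both cases the polynomials have degree $O_m(\ell)$, and the excluded label does not depend on the cell.

*Step 2: the excluded labels determine the noise.* The set $J$ of excluded labels has at least $G-N$ members. By (A2) and the Hahn–Banach theorem, each coordinate functional on $R$ is a combination of those in $J$, with coefficients of $\ell_1$-norm at most $B$. Choose among the latter functionals a basis of largest absolute determinant. This gives $J_0\subset J$ with $|J_0|\le m$ such that, for every label $k$,

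$$\rho_k=\sum_{l\in J_0}\lambda_{kl}\rho_l\quad(\rho\in R),\qquad\sum_{l\in J_0}|\lambda_{kl}|\le mB .$$

Let $I(z)=\bigcup_{l\in J_0}I_l$, which has at most $2mD$ members.

Consider a cell whose index set contains $I(z)$ and whose values $z'$ agree with $z$ there. For $k$ in its index set, put $\sigma_k=z'_k-\sum_l\lambda_{kl}z_l$. Use (6) with $w=e_k-\sum_l\lambda_{kl}e_l$, and (7) for $l\in J_0$. With $K_1=1+mB+mBK_0$, this gives

$$|\mu_k(\phi)-\sigma_k\mu(\phi)|\le K_1\zeta(C)\qquad\text{for }\phi=1\text{ and }\phi=t_{ij}. \tag{8}$$

Let $k\ne j$ both belong to the index set, and suppose that $\mu(t_{kj})\le0$. If $\sigma_k\ge0$, then $\gamma\mu_k(1)\le\mu_k(t_{kj})\le K_1\zeta(C)$. If $\sigma_k<0$, then $\mu_k(1)\le K_1\zeta(C)$. When $\mu(t_{kj})>0$, the same argument applies to $j$. Thus, with $K_2=K_1/\gamma$,

$$\min\{\mu_k(1),\mu_j(1)\}\le K_2\zeta(C).$$

If the minimum is $\mu_k(1)$, then (8) gives $\sigma_k\Pr(C)\le2K_2\zeta(C)$. Since $\mu_j(1)\le\Pr(C)$, in either case

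$$\sigma_k\ge\sqrt\alpha\quad\Longrightarrow\quad\mu_j(1)\le2K_2\zeta(C)/\sqrt\alpha . \tag{9}$$

*Step 3: the excess error.* Let $x$ have $f(x)=k$ and $F(x)=k'\ne k$. Put $z=\bar p(x)$, so that $z_k\le z_{k'}$. The point $x$ lies in the cell $C$ with index set $I=I(z)\cup\{k,k'\}$ and values taken from $z$. Define

$$T(C,k,k')=E\big[1_C\,1_{f=k}\,(p_k-p_{k'})\big].$$

The integrand is nonnegative by (A3). Therefore $\mathrm{Ex}(F)$ is at most the sum of $T$ over all triples that arise in this way, even though the cells overlap. For each triple, fix one $z$ that produces it.

If $\sigma_k<\sqrt\alpha$, then (A3) and (8) give

$$T\le B\mu_k(1)\le B\sqrt\alpha\Pr(C)+BK_1\zeta(C).$$

Now let $\sigma_k\ge\sqrt\alpha$. By (5), $E[1_C(p_k-p_{k'})]\le2\zeta(C)$. On any class $j\ne k$ we have $p_{k'}-p_k\le p_j-p_k\le Bs$. Hence

$$T\le2\zeta(C)+B\sum_{j\ne k}\mu_j(1).$$

To bound $\mu_j(1)$, divide $C$ into cells with index set $I\cup\{j\}$. This leaves $\sigma_k$ unchanged, so (9) applies to each of them.

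For fixed $(I,k,k')$, the sum of $T$ over the cells is therefore at most

$$B\sqrt\alpha+2BK_1\alpha+4\alpha+4BGK_2\sqrt\alpha\le11BGK_2\sqrt\alpha .$$

There are at most $G^{n_0-1}$ choices of $(I,k,k')$, so $\mathrm{Ex}(F)\le11BK_2G^{n_0}\sqrt\alpha$. Take $1/\alpha=\lceil(11BK_2G^{n_0}/\varepsilon)^2\rceil$. Since $n_0$ depends only on $m$, the number of tests and $1/\tau$ have the stated size. ∎

For linear classifiers, a weak learner of any order can be implemented with a kernel, as shown in Appendix A. This gives an algorithm that needs no oracle.

**Corollary 1 (Linear classifiers).** Under the assumptions of Theorem 1, let $H^*(x,y)=\langle w_y,x\rangle$ on the unit ball of $\mathbb R^d$, with $\|w_i-w_j\|\le1$. With probability at least $0.99$, a rule with $\mathrm{Ex}(F)\le\varepsilon$ is obtained from independent examples in $d\,(GB\gamma^{-\ell}/\varepsilon)^{O_m(1)}$ arithmetic operations. In particular, for fixed $m$ and $c>0$, the cost is polynomial in $d$, $G$, $B$ and $1/\varepsilon$ whenever $N\ge\gamma^{-c}$.

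*Proof.* Combine Theorem 1 with the implementation in Appendix A. If $N\ge\gamma^{-c}$, then $\ell\le1+1/c$ and $1/\gamma\le G^{1/c}$. ∎

## 5 The uniform model and the critical margin

### 5.1 Boosting without interactions

For model (2), an explicit list of tests lets us work with an ordinary weak learner.

**Theorem 2 (Above the critical margin).** Let $G\ge3$. Assume (1) and (2), and suppose that

$$\Gamma:=\gamma-\frac1{(G-1)^2}>0 .$$

For every $\varepsilon\in(0,1)$, the algorithm of Lemma 1, with at most $G^2$ explicit tests and a weak learner of order one and accuracy $\tau=\varepsilon\gamma\Gamma/(28G^4)$, returns a rule with $\mathrm{Ex}(F)\le\varepsilon$. The function $\delta$ need not be known.

*Proof.* Fix $\pi\in\Delta$, and number the labels so that $\pi_1\ge\dots\ge\pi_G$ and label $1$ is the one predicted. Consider vector-valued functions

$$v(x)=v^0+\sum_{i\ne j}t_{ij}(x)\,v^{ij},\qquad v^0,v^{ij}\in\mathbb R^G .$$

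Call $v$ *admissible* if $\langle v(x),\mathbf 1\rangle=0$ and $\langle v(x),\pi\rangle\le0$ for all $x$. Its *size* is the sum of the $\ell_1$-norms of its coefficient vectors. We construct an admissible $v$ of size at most $7G$, with coefficients depending only on $\pi$ and $\Gamma$, such that

$$v_{f(x)}(x)\ge\frac{\gamma\Gamma}G\,1_{f(x)\ne1}. \tag{10}$$

This suffices. Use the coefficient vectors divided by $7G$ as the tests, and take $\pi=\hat p(X)$. With $s=1-G\delta$, we have $\mathrm{Ex}(F)=E[s\,1_{F\ne f}]$ and $\langle p,v\rangle=s\,v_f$. Hence, by (3),

$$\frac{\gamma\Gamma}G\,\mathrm{Ex}(F)\le E\langle e_Y-\hat p,v\rangle\le28G^3\tau .$$

Write $\pi_k=\theta_k\pi_1+(1-\theta_k)\pi_G$ with $0\le\theta_k\le1$. We first find an admissible $u$ of size at most $5G$ and a label $j$ such that

$$u_{f(x)}(x)\ge\Gamma\,1_{f(x)=j}. \tag{11}$$

If $\pi_j=\pi_{j+1}$ for some $j$, take $u=t_{j,j+1}(e_j-e_{j+1})$. Otherwise $1=\theta_1>\dots>\theta_G=0$. Define $a>0$ by

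$$a^2\sum_{k<G}\frac{\theta_k\theta_{k+1}}{\theta_k-\theta_{k+1}}=\sum_{k<G}\frac{(1-\theta_k)(1-\theta_{k+1})}{\theta_k-\theta_{k+1}},$$

where both sums are positive because $G\ge3$. Put

$$w_k=a\theta_k+1-\theta_k,\qquad z_k=\frac{1-\theta_k}{w_k},\qquad\tilde e_k=\frac{e_k}{w_k},\qquad g_k=z_{k+1}-z_k .$$

Then $0=z_1<\dots<z_G=1$. A vector $\sum_kb_k\tilde e_k$ is orthogonal to $\mathbf 1$ and $\pi$ exactly when $\sum_kb_k=\sum_kb_kz_k=0$. Since $\sum_kg_k=1$, the Cauchy–Schwarz inequality gives

$$\lambda:=\sum_{k<G}1/g_k\ge(G-1)^2 .$$

Let $c_k=1/g_{k-1}+1/g_k$, omitting undefined terms, so that $\sum_kc_k=2\lambda$. A direct calculation gives

$$\frac{z_k+z_{k+1}-1}{g_k}=\frac{(1-\theta_k)(1-\theta_{k+1})-a^2\theta_k\theta_{k+1}}{a(\theta_k-\theta_{k+1})}.$$

These terms sum to zero by the choice of $a$, so $\sum_kc_kz_k=\lambda$. Consequently, every bracket in

$$\tilde u=\sum_{k<G}t_{k,k+1}\Big[\frac{\tilde e_k-\tilde e_{k+1}}{g_k}-\tilde e_1+\tilde e_G\Big]+\Big[\tilde e_1+\tilde e_G-\frac1\lambda\sum_kc_k\tilde e_k\Big]$$

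is orthogonal to $\mathbf 1$ and $\pi$. We have $\sum_kt_{k,k+1}=t_{1G}\in[-1,1]$. Therefore, on class $k$,

$$w_k\tilde u_k\ge\gamma c_k+(1-t_{1G})1_{k=1}+(1+t_{1G})1_{k=G}-c_k/\lambda\ge\Gamma c_k .$$

Let $j$ maximize $c_j/w_j$ and put $u=(w_j/c_j)\tilde u$. Then (11) holds. Since every $c_k\ge1$, the size of $u$ is at most $4(G-1)+G+2\le5G$.

Finally, put

$$v=u+\Gamma(e_G-e_j)+\frac\Gamma G\sum_{1<k<G}t_{k1}\big(e_k-\theta_ke_1-(1-\theta_k)e_G\big).$$

This is admissible and has size at most $7G$. In the coordinate of the true label, the first two terms together contribute at least $0$ on every class and at least $\Gamma$ on class $G$. The last term contributes at least $0$ on class $1$, at least $\gamma\Gamma/G$ on the classes $1<k<G$, and at least $-\Gamma(G-2)/G$ on class $G$. This proves (10). ∎

### 5.2 Limits of boosting

Call a problem *blind at order $r$* if $E[b(X)\mid Y]$ is constant for every $b\in\mathcal B^r$.

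**Lemma 4.** In a problem that is blind at order $r$, there is a weak learner of order $r$ and accuracy $0$ with which every black-box booster returns a constant rule. Moreover, for any loss that is convex in $H(x,\cdot)$, no $H$ with coordinates in the span of $\mathcal B^r$ has smaller expected loss than the constant discriminant function $E[H(X,\cdot)]$.

*Proof.* If $g$ depends only on $y$, then $E[gb]=E[g]E[b]\le|E[g]|$. So one of the constants $\pm1$ is an exact answer. By induction, the booster receives only constants. The second statement is Jensen's inequality conditional on $Y$. ∎

The second statement applies in particular to the losses of Eta-Boost.M and normalized Eta-Boost.M [3].

**Theorem 3 (Small margins).** Let $G\ge2$ and $0<\delta_0\le1/G$. In each of the following cases there are a class $\mathcal B$ and a problem satisfying (1) and (2), with $\delta\le\delta_0$, that have the stated properties.

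1. If $\gamma<1/(G-1)^2$, the problem is blind at order one and every constant rule has positive excess error.
2. If $r\ge1$, $0<\beta<1$ and $\gamma\le(\beta/(15G))^{4r+2}$, the problem is blind at order $r$, its Bayes error is at most $\beta$, and every constant rule has error at least $(G-1)\delta_0-\beta$.

*Proof.* In both cases $\mathcal X$ is finite and $\mathcal B=\{\pm1\}\cup\{t_{ij}\}$. Let $\theta_0<\bar\theta<1$, and let $\theta_k=k$ for $1\le k\le G$. Suppose that we have distributions $Q_0,\dots,Q_G$ with two properties. First, $Q_0$ lies in class $1$, and $Q_k$ lies in class $k$ for $k\ge1$. Second, for every $b\in\mathcal B^r$ there is an affine function $\psi$ with $\int b\,dQ_k=\psi(\theta_k)$ for all $k$.

Put $\pi=(1-G\delta_0)e_1+\delta_0\mathbf 1$. Draw $X$ from $Q_k$ with probability $w_k$, where

$$w_k=w_0\,\pi_k\,\frac{\bar\theta-\theta_0}{k-\bar\theta}\quad(k\ge1),\qquad\sum_{k=0}^Gw_k=1 .$$

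Draw $Y$ from $\pi$ in component $0$, and use the true label in the other components. This is model (2), with $\delta(x)$ equal to $\delta_0$ times the posterior probability of component $0$. For each label $k$,

$$E\big[(b(X)-\psi(\bar\theta))\,1_{Y=k}\big]=\psi'\cdot\big\{w_k(k-\bar\theta)+w_0\pi_k(\theta_0-\bar\theta)\big\}=0 .$$

Hence the problem is blind at order $r$.

For part 1, take $r=1$ and choose $\theta_0<1$ with $\gamma(G-\theta_0)^2\le1$. Let $Q_k$ be the point mass at $\theta_k\in\mathbb R$, and let $H^*(x,k)=-\gamma(x-k)^2$. The differences $t_{ij}$ are affine in $x$, are bounded by one on these points, and satisfy (1). Every class contains a correctly labeled point of positive mass, so every constant rule has positive excess error.

For part 2, take $\bar\theta=-G/\beta$ and $\theta_0=\bar\theta-2G/\beta^2$. Apply Lemma 5 of Appendix B with $A=\lceil3G/\beta^2\rceil\le4G/\beta^2$. After rescaling its discriminant function, the margin is at least

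$$G^{-2}(200G^2/\beta^2)^{-2r}\ge(\beta/(15G))^{4r+2}.$$

The ratios $(\bar\theta-\theta_0)/(k-\bar\theta)$ are at least $1/\beta$, and they lie within a factor $1+\beta$ of one another. Thus the Bayes error is at most $w_0\le\beta$, and $\Pr(Y=k)\le(1+\beta)\pi_k\le\pi_1+\beta$. Since $1-\pi_1=(G-1)\delta_0$, the claim follows. ∎

**Corollary 2.** Let $G\ge3$ and $0<\varepsilon\le1/4$. The least order with which black-box boosting guarantees excess error at most $\varepsilon$ on all problems satisfying (1) and (2) is

$$\Theta\Big(1+\frac{\log(1/\gamma)}{\log G}\Big),$$

with absolute implied constants.

*Proof.* The upper bound is Theorem 1 with $m=B=1$ and $N=G-1$. For the lower bound, take $\delta_0=1/G$ and $\beta=1/5$ in Theorem 3. By Lemma 4, order $r$ leaves excess error at least $2/3-2/5>1/4$ whenever $\gamma\le(75G)^{-(4r+2)}$. ∎

### 5.3 Comparison with the binary case

When $G=2$, the critical margin is one, and the requirement $m<N<G$ of Definition 1 cannot be met. Neither positive result applies, in agreement with the lower bounds of [6, 7, 8]. Having many labels is also not sufficient by itself. Noise confined to two of them reproduces the binary problem, and (A2) rules this out.

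In the kernel method of [17], rational approximation isolates one class from all the others, at a cost of $2^{\tilde O(G\log^2(1/\gamma))}$. Step 1 of Theorem 1 instead involves only $O(m)$ labels, and needs only an advantage $\xi$ in telling them apart. A larger label set supplies closer pairs, so a smaller advantage suffices and the degree falls.

## 6 Conclusions

Under a margin condition, boosting approaches the Bayes error for every input-dependent mislabeling mechanism satisfying Definition 1, without being told the mechanism. For linear classifiers and fixed rank, the method is polynomial when the redundancy is at least a fixed power of $1/\gamma$. For the uniform model, the critical margin of black-box boosting is $1/(G-1)^2$, and the necessary order of interaction is determined up to a constant factor.

The true labels are deterministic throughout. The exponent in Theorem 1 is large, and we have not evaluated the algorithms numerically. Theorem 3 concerns black-box boosters and convex losses, and is not a lower bound for all efficient algorithms. Thus we leave open whether the uniform model with a fixed $G\ge3$ can be learned in time polynomial in $1/\gamma$. We also do not treat the boundary value $\gamma=1/(G-1)^2$.

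## Appendix A: The boosting algorithm

The algorithm is as follows (cf. [12, 13]).

1. Set $\hat p(x)=\mathbf 1/G$.
2. Repeat:
   - (a) For each test $c$, give the weight $g_c(x,y)=\langle e_y-\hat p(x),c(\hat p(x))\rangle$ to the weak learner and receive $h_c$. Estimate $E[g_ch_c]$ to accuracy $\tau$.
   - (b) If all the estimates are at most $2\tau$, stop.
   - (c) Otherwise, take a test whose estimate exceeds $2\tau$. Replace $\hat p(x)$ by the Euclidean projection of $\hat p(x)+\tau h_c(x)c(\hat p(x))$ onto $\Delta$.
3. Return $\hat p$.

*Proof of Lemma 1.* We have $|g_c|\le1$, because $\|c\|_1\le1$. At an update, $E[g_ch_c]\ge\tau$, and the projection does not increase the distance to $e_Y$. Hence $E\|e_Y-\hat p(X)\|^2$ decreases by at least $2\tau^2-\tau^2=\tau^2$. Its initial value is below one, so there are at most $\tau^{-2}$ updates. On stopping, $E[g_ch_c]\le3\tau$, and so $E[g_cb]\le4\tau$ for all $b\in\mathcal B^r$. Symmetry and linearity give (3). ∎

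*Implementation for linear classifiers.* Every $b\in\mathcal B^r$ has the form $\langle W,x^{\otimes l}\rangle$ with $0\le l\le r$ and $\|W\|\le1$. Given $g$, let $M_l=E[g(X,Y)X^{\otimes l}]$, and let $\hat M_l$ be its empirical version on $n$ fresh examples. Choose $l$ maximizing $\|\hat M_l\|$ and return

$$h(x)=\langle\hat M_l,x^{\otimes l}\rangle/\|\hat M_l\|,$$

or $h=0$ if the norm vanishes. If $\|\hat M_l-M_l\|\le\tau/2$ for all $l$, then $E[gh]\ge\max_l\|M_l\|-\tau$, as required. Since $E\|\hat M_l-M_l\|^2\le1/n$, a call fails with probability at most $4(r+1)/(n\tau^2)$. The estimates in step 2(a) are treated in the same way.

For $T$ calls, $n=O(rT/\tau^2)$ therefore gives total failure probability at most $0.01$. All norms and values are computed from the kernel $\langle x,x'\rangle^l$, and $\hat p(x)$ is evaluated by replaying the updates. The total cost is $d$ times a polynomial in $G$, $r$, $T$ and $1/\tau$.

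## Appendix B: Classes with collinear moments

The construction uses geometrically spaced scales, as do the lower bounds for intersections of halfspaces in [21, 24].

**Lemma 5.** Let $A\ge G$ be an integer and put $M=(50GA)^2$. Let $-A\le\theta_0<1$, and let $\theta_k=k$ for $1\le k\le G$. On $\mathbb Z^{G-1}$, put $H(x,k)=-\sum_{j<k}x_j$. For every $r\ge1$, there are finitely supported distributions $Q_0,\dots,Q_G$ such that:

1. on the support of $Q_i$, the label $\max(i,1)$ maximizes $H$ with a gap of at least $1$, and all differences of $H$ are at most $G^2M^r$ in absolute value;
2. for every polynomial of degree at most $r$, its mean under $Q_i$ is an affine function of $\theta_i$.

*Proof.* Let $\Lambda=\{0,\dots,r\}^{G-1}$. To each $b\in\Lambda$ we attach a point $x(b)$ with $|x_j(b)|=jM^{b_j}$. These $G-1$ magnitudes are distinct. Let $S=\{j:b_j\text{ is odd}\}$. If $S$ is empty, put $y_b(\theta)=1$. Otherwise, let $j^*\in S$ have the smallest magnitude, and put

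$$y_b(\theta)=(-1)^{|\{j\in S:\,j<j^*\}|}\,\big(j^*+\tfrac12-\theta\big).$$

Fix $i$, and write $\theta=\theta_i$ and $k=\max(i,1)$. Then $1/2\le|y_b(\theta)|\le2A$.

We choose the signs of $x=x(b)$ so that part 1 holds and the monomial $x^b=\prod_jx_j^{b_j}$ has the sign of $y_b(\theta)$. Start with $x_j<0$ for $j<k$ and $x_j>0$ for $j\ge k$. The gap $H(x,k)-H(x,l)$ equals $\sum_{k\le j<l}x_j$ for $l>k$, and $-\sum_{l\le j<k}x_j$ for $l<k$. So every gap is at least one. If $S$ is empty, we are done.

Otherwise, consider the interval $[k,j^*)$ if $k\le j^*$, and the interval $(j^*,k)$ if $k>j^*$. If it contains no element of $S$, then $x^b$ already has the required sign. If it contains some $j'\in S$, then every gap involving $x_{j^*}$ also involves $x_{j'}$, whose magnitude is larger. We may therefore reverse the sign of $x_{j^*}$, if necessary, while keeping every gap at least one. The bound $G^2M^r$ follows from $|x_j|\le GM^r$.

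Give $x(b)$ the mass $M^{-\|b\|^2/2}v_b$. We require that, for all $a\in\Lambda$,

$$\int x^a\,dQ_i=\Big(\prod_jj^{a_j}\Big)M^{\|a\|^2/2}\,y_a(\theta). \tag{12}$$

Divide by the positive factor and multiply by the sign of $y_a(\theta)$. The system becomes $(I+Z)v=(|y_a(\theta)|)_{a\in\Lambda}$, where $Z$ has zero diagonal and $|Z_{ab}|=M^{-\|a-b\|^2/2}$ for $a\ne b$. Its absolute row sums are at most

$$\Big(1+2\sum_{n\ge1}M^{-n^2/2}\Big)^{G-1}-1\le\frac{6G}{\sqrt M}=\frac{0.12}A .$$

The system therefore has a solution, and each $v_a$ differs from $|y_a(\theta)|$ by at most $2\cdot(0.12/A)\cdot2A<1/2$. Hence all the masses are positive. The equation for $a=0$ shows that they sum to one. Finally, the right-hand side of (12) is affine in $\theta$, which proves part 2. ∎

## References

[1] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55, 1997.

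[2] P. M. Long and R. A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78, 2010.

[3] T. Takenouchi, S. Eguchi, N. Murata and T. Kanamori. Robust boosting algorithm against mislabeling in multiclass problems. *Neural Computation*, 20, 2008.

[4] A. Ghosh, H. Kumar and P. S. Sastry. Robust loss functions under label noise for deep neural networks. *AAAI*, 2017.

[5] I. Diakonikolas, T. Gouleakis and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*, 2019.

[6] I. Diakonikolas, R. Impagliazzo, D. Kane, R. Lei, J. Sorrell and C. Tzamos. Boosting in the presence of Massart noise. *COLT*, 2021.

[7] S. Chen, F. Koehler, A. Moitra and M. Yau. Classification under misspecification: halfspaces, generalized linear models, and connections to evolvability. arXiv:2006.04787, 2020.

[8] R. Nasser and S. Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. *COLT*, 2022.

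[9] I. Diakonikolas, M. Ma, L. Ren and C. Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413, 2025.

[10] I. Diakonikolas, G. Iakovidis and M. Ma. Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428, 2026.

[11] I. Diakonikolas, D. M. Kane and M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026.

[12] Ú. Hébert-Johnson, M. P. Kim, O. Reingold and G. N. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*, 2018.

[13] P. Gopalan, M. P. Kim, M. Singhal and S. Zhao. Low-degree multicalibration. *COLT*, 2022.

[14] D. J. Newman. Rational approximation to $|x|$. *Michigan Mathematical Journal*, 11, 1964.

[15] R. Beigel, N. Reingold and D. Spielman. PP is closed under intersection. *Journal of Computer and System Sciences*, 50, 1995.

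[16] A. R. Klivans and R. A. Servedio. Learning intersections of halfspaces with a margin. *Journal of Computer and System Sciences*, 74, 2008.

[17] A. Beygelzimer, D. Pál, B. Szörényi, D. Thiruvenkatachari, C.-Y. Wei and C. Zhang. Bandit multiclass linear classification: efficient algorithms for the separable case. *ICML*, 2019.

[18] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, 2002.

[19] I. Mukherjee and R. E. Schapire. A theory of multiclass boosting. *Journal of Machine Learning Research*, 14, 2013.

[20] X. Xia et al. Part-dependent label noise: towards instance-dependent label noise. *NeurIPS*, 2020.

[21] A. A. Sherstov. The intersection of two halfspaces has high threshold degree. *SIAM Journal on Computing*, 42, 2013.

[22] I. Diakonikolas, D. M. Kane and C. Tzamos. Forster decomposition and learning halfspaces with noise. *NeurIPS*, 2021.

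[23] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74, 2008.

[24] R. O'Donnell and R. A. Servedio. New degree bounds for polynomial threshold functions. *Combinatorica*, 30, 2010.
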